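# One More Knot Than the Dimension: Covariance Estimation for Sparsified Functional Data with Unknown Spatial Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Meng and Zhou (2025) proposed using correlation across nodes to estimate a covariance function from sparsified trajectories. We determine how many random knots per node this takes when the trajectories belong to an unknown analytic family with $s$ unobserved parameters. With $s+1$ knots per node, the full-data sample covariance is recovered uniformly at rate $n^{-1}$, up to logarithms. With $s$ knots, no estimator improves on $n^{-1/2}$, and no fixed number of knots improves on $n^{-1}$. The estimator reconstructs all but a polylogarithmic expected number of trajectories to any prescribed polynomial accuracy. It uses a nearly linear number of arithmetic operations and requires no rank, incoherence or genericity condition. We also obtain the principal component scores, a data-driven choice of the number of knots, and a stable version for nondegenerate families of finite smoothness.

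## 1 Introduction

This paper asks how many values each node of a distributed system must report before a server can reproduce the covariance of the complete trajectories. Jhunjhunwala et al. (2021) showed that similarity between nodes reduces the error of sparsified mean estimation. Zheng, Meng and Zhou (2025) carried this idea to covariance functions, with a number of knots growing as a power of the grid size. We show that a bounded number can suffice, and we find that number.

Node $i$ holds a continuous trajectory $x_i$ on $[0,1]$, for $1\le i\le n$. Under Random-knots sparsification it reports
$$z_i=(t_{i1},y_{i1},\dots,t_{iJ},y_{iJ}),\qquad y_{il}=x_i(t_{il}).$$
The knots $t_{il}$ are independent and uniform on $\{1/d,\dots,d/d\}$. We write $d=\infty$ for knots uniform on $[0,1]$. The targets are
$$\bar m(t)=\frac1n\sum_{i=1}^n x_i(t),\qquad \bar G(t,t')=\frac1n\sum_{i=1}^n\{x_i(t)-\bar m(t)\}\{x_i(t')-\bar m(t')\}.$$
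An estimator is *asymptotically equivalent* to $\bar G$ if $\|\hat G-\bar G\|_\infty=o_p(n^{-1/2})$. It then inherits the root-$n$ limit theory of $\bar G$.

We describe spatial correlation by the model
$$x_i(t)=F(\theta_i,t),\qquad \theta_i\in[-1,1]^s. \tag{1}$$
The vector $\theta_i$ may be the position of a sensor or the parameter of a differential equation. The server knows neither $F$ nor any $\theta_i$. The covariance can have infinite rank even when $s=1$, as for $F(\theta,t)=e^{\theta t}$.

### 1.1 Main contribution

For analytic $F$, fixed $J$ and $d=\infty$, we prove that, up to logarithmic factors,
$$\inf_{\hat G}\ \sup_{F,\theta_1,\dots,\theta_n}\mathbb E\|\hat G-\bar G\|_\infty\asymp\begin{cases}n^{-1/2},&2\le J\le s,\\ n^{-1},&J\ge s+1.\end{cases}$$
Thus asymptotic equivalence is attainable uniformly over the model **if and only if $J\ge s+1$**. The same threshold holds on a finite grid if $n=O(d^{\vartheta})$ for some $\vartheta<2$.

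The reconstruction of trajectories is necessarily nonlinear. For given knots, an affine function of $J$ reported values ranges over an affine space of dimension at most $J$. Its mean squared error is therefore at least the sum of the covariance eigenvalues beyond the $J$th. This applies to spline interpolation, and also to best linear prediction with a known covariance.

Our method starts from a dimension count. Messages have $2J$ coordinates but depend on only $s+J$ parameters. When $J>s$, they nearly satisfy a polynomial equation, which each node can borrow from the others. Substituting some of a node's own values gives a plane algebraic curve that passes very near another of its reported points. Because that knot is random, the nearby branch must follow the trajectory locally. Analytic continuation then recovers the whole trajectory.

Section 2 defines the estimators and states the results. Section 3 treats knots selection and computation. Proofs are in the Appendix.

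### 1.2 Related work

Equivalence of spline estimators to full-data estimators was developed for dense designs, for example by Cao et al. (2016). For noisy data, the transition from sparse to dense sampling is studied by Hall et al. (2006), Cai and Yuan (2011), Gupta and Sriperumbudur (2026) and Yan and Yao (2026). In those settings, root-$n$ estimation of whole functions requires a diverging number of observations per curve. Correlation-aware mean estimation was pursued further by Jiang et al. (2023) and Vardhan and Mazumdar (2026). Chen and Müller (2012) studied manifold models for curves.

For a *known* analytic family, Sontag (2002) proved that $2s+1$ generic experiments identify the distinguishable parameters. Barański et al. (2020) obtained almost sure injectivity once the number of generic measurements exceeds the dimension. Our difficulty is that the family must be learned from the same sparse messages.

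For unknown generic subspaces and their unions, identification from one more entry than the dimension is due to Pimentel-Alarcón et al. (2016) and Pimentel-Alarcón and Nowak (2016). Low-rank completion algorithms, such as that of Kelner et al. (2023), use a number of entries per row that grows with the rank. The closest nonlinear work is Ongie et al. (2021), which completes data on algebraic varieties by polynomial lifting and analyzes unions of subspaces in detail. To our knowledge, no earlier result attains the threshold $s+1$ uniformly over unknown analytic families.

Several ingredients are borrowed. Fitting vanishing polynomials to data appears in Vidal et al. (2005). Our auxiliary polynomial is in the spirit of Siegel's lemma and Bombieri and Pila (1989). Extracting a function from a fitted plane curve follows the list decoding of Sudan (1997) and its real-valued counterpart in Arora and Khot (2003). Growth bounds for algebraic functions through valency are studied by Roytwarf and Yomdin (1997). We use none of the theorems of Zheng, Meng and Zhou (2025).

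## 2 Main results

The integers $s,K,J\ge1$ and the numbers $\tau\in(0,1]$ and $A\ge1$ are fixed. Constants $c,C$ depend only on fixed parameters, and all bounds are for sufficiently large $n$.

**Assumption 1:** The functions $F_1,\dots,F_K$ are real on $[-1,1]^s\times[0,1]$. They extend holomorphically, with modulus at most one, to the set where each variable is within distance $\tau$ of its interval. For each $i$ there are $\nu_i\le K$ and $\theta_i\in[-1,1]^s$ such that $\|x_i-F_{\nu_i}(\theta_i,\cdot)\|_\infty\le\varepsilon$.

**Assumption 2:** The triples $(x_i,\nu_i,\theta_i)$ are i.i.d. and independent of the knots. For each $\nu$, the measure $\mathbb P(\nu_i=\nu,\theta_i\in\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $[-1,1]^s$.

Model (1) is the case $K=1$, $\varepsilon=0$. Several maps allow for several unlabeled domains, and the maps need not be injective. Unless Assumption 2 is invoked, the trajectories are deterministic and only the knots are random.

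### 2.1 Random-Sparsification

Fix a lens $U$, an intersection of two open discs, that contains $[0,1]$ and lies within distance $\tau$ of it. For $t\in[0,1]$, let $\varphi_t$ map the unit disc conformally onto $U$ with $\varphi_t(0)=t$. By compactness,
$$\kappa=\sup_{t,t'\in[0,1]}|\varphi_t^{-1}(t')|<1.$$
Set
$$r=\left\lceil\frac{(A+1)\log n}{\log(1/\kappa)}\right\rceil,\qquad \sigma=n^{-4r},\qquad \mu=\left\lceil\frac{40Jr\log n}{\tau}\right\rceil,$$
$$D=K\mu^{2J-1}+1,\qquad \eta=e^{-\tau\mu D/4}.$$
Let $\mathcal Q$ be the space of real polynomials in $(t_1,y_1,\dots,t_J,y_J)$ of degree less than $D$ in each variable. Its dimension is
$$M=D^{2J}\asymp(\log n)^a,\qquad a=4J(2J-1).$$

For a polynomial $Q$, let $\|Q\|_2$ and $\|Q\|_{\max}$ be the Euclidean and maximum norms of its coefficients. For a nonzero polynomial $q(t,y)$, let $q^\circ$ be the product of its distinct irreducible factors that involve $y$.

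**Random-knots-Algebraic estimator.** Carry out the following steps for each node $i$.

1. Choose $Q_i\in\mathcal Q$ to minimize $\sum_{i'\ne i}Q(z_{i'})^2$ subject to $\|Q\|_2=1$.

2. Let $Q^{(l)}$ be $Q_i$ with the node's first $l$ reported pairs substituted. Regard $Q^{(l-1)}$ as a polynomial in the pairs after the $l$th, so that its coefficients are polynomials in the $l$th pair $(t,y)$. Let $q_l$ be one of these with $\|q_l\|_{\max}=\|Q^{(l-1)}\|_{\max}$.

3. Find the first $l$ for which $q_l(t_{il},\cdot)$ is nonzero and has a complex root $y^*$ with $|y^*-y_{il}|\le\sigma$. *Accept* the node if such an $l$ exists and $y^*$ is a simple root of $q_l^\circ(t_{il},\cdot)$. Otherwise *reject* it and set $\hat x_i=0$.

4. For an accepted node, let $b$ be the local holomorphic solution of $q_l^\circ(t,b(t))=0$ with $b(t_{il})=y^*$. Let $S$ be the Taylor polynomial of $b\circ\varphi_{t_{il}}$ at zero, of degree $r-1$. Let $\hat x_i$ be the real part of $S\circ\varphi_{t_{il}}^{-1}$, clipped to $[-1,1]$.

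Ties are broken by fixed measurable rules. The estimator $\hat G$ is the sample covariance of $\hat x_1,\dots,\hat x_n$, so it is positive semidefinite.

The first result holds whether or not $J>s$.

**Proposition 1** (Decoding guarantee). *Let Assumption 1 hold with $\varepsilon\le e^{-\mu D}$. For each $i$ there is an event $\Omega_i$ with $\mathbb P(\Omega_i^c)\le CD^2(n^{-2}+d^{-1})$ on which the following hold.*

*(a) If node $i$ is accepted, then $\|\hat x_i-x_i\|_\infty\le n^{-A}$.*

*(b) If $|Q_i(z_i)|\le n\eta$, then node $i$ is accepted.*

**Theorem 1** (Random-knots-Algebraic estimation error). *Let Assumption 1 hold with $\varepsilon\le e^{-\mu D}$, and let $J\ge s+1$. Then*
$$\mathbb E\,\#\{i:\|\hat x_i-x_i\|_\infty>n^{-A}\}\le C\Big(1+\frac nd\Big)(\log n)^a,$$
$$\mathbb E\|\hat G-\bar G\|_\infty\le C\Big(\frac1n+\frac1d\Big)(\log n)^a.$$

The proof also covers sampling without replacement when $d\ge2J$. Some exceptional nodes are unavoidable, since one node may resemble none of the others. They disappear when the nodes fill the parameter space.

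**Theorem 2** (Recovery of every trajectory). *In addition to the conditions of Theorem 1, let Assumption 2 hold and $d\ge n^2$. With probability tending to one,*
$$\max_{i\le n}\|\hat x_i-x_i\|_\infty\le n^{-A},\qquad \|\hat G-\bar G\|_\infty\le8n^{-A}.$$

### 2.2 Optimality

Let $\mathcal R_n(J)=\inf_{\tilde G}\sup\mathbb E\|\tilde G-\bar G\|_\infty$. The infimum is over all estimators, and the supremum is over deterministic data satisfying Assumption 1 with $\varepsilon=0$.

**Theorem 3** (Minimax error).

*(a) If $J\le s$, every estimator satisfies $\sup\mathbb P(\|\tilde G-\bar G\|_\infty\ge cn^{-1/2})\ge1/3$.*

*(b) For every fixed $J$, $\mathcal R_n(J)\ge c/n$.*

*(c) If $J\ge2$ and $d=\infty$, then $\mathcal R_n(J)\le Cn^{-1/2}(\log n)^3$.*

Theorems 1 and 3 give the rates stated in Section 1.1. Common fixed knots $t_1,\dots,t_J$ cannot replace random ones: the family $c\,\theta_1\prod_l(t-t_l)$ would then produce only zero values.

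### 2.3 Finite smoothness

Theorem 1 tolerates only very small departures from the model. For nondegenerate families, $s+1$ knots still suffice under finite smoothness and polynomially small departures. For a tuple $T=(t_l)$, define
$$\omega_F(\theta,T)=\inf_{\theta'\ne\theta}\frac{\max_l|F(\theta,t_l)-F(\theta',t_l)|}{|\theta-\theta'|}.$$
Fix $\beta,B\ge1$ and $\gamma\in(0,1]$. Let $\mathcal F$ consist of the maps $F:[-1,1]^s\times[0,1]\to[-1,1]$ whose $\beta$-Hölder norm and Lipschitz constant are at most $B$, and which satisfy:

- (i) for $s$ uniform knots, $\mathbb P\{\inf_\theta\omega_F(\theta,T)\ge1/B\}\ge1/B$;
- (ii) for $s+1$ uniform knots, $\mathbb P\{\omega_F(\theta,T)\le u\}\le Bu^\gamma$ for all $\theta$ and $u>0$.

Both conditions hold with $\gamma=1$ if $s=1$ and $\partial_\theta F\ge1/B$. They also hold with $\gamma=1$ for the decay curves $\frac13(2+\theta_1)e^{-(2+\theta_2)t}$, where $\omega_F\ge c|t_1-t_2|$.

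**Assumption 3:** For some $F\in\mathcal F$ and $\varepsilon\le1$, each node satisfies $\|x_i-F(\theta_i,\cdot)\|_\infty\le\varepsilon$ for some $\theta_i$.

Put $\delta=\max\{\varepsilon,n^{-\beta/(\beta\gamma+s+1)}\}$, and let $\mathcal N\subset\mathcal F$ be a smallest $\delta$-net in the uniform norm. Choose $\check F\in\mathcal N$ and $\check\theta_1,\dots,\check\theta_n$ that fit every reported value within $2\delta$. Such a choice exists under Assumption 3. Let $\check G$ be the sample covariance of the curves $\check F(\check\theta_i,\cdot)$.

**Theorem 4** (Stable estimation error). *Under Assumption 3, with $d=\infty$ and $J=s+1$,*
$$\mathbb E\|\check G-\bar G\|_\infty\le C\big\{\varepsilon^\gamma+n^{-\beta\gamma/(\beta\gamma+s+1)}\big\}\log n.$$

Asymptotic equivalence follows when $\beta\gamma>s+1$ and $\varepsilon^\gamma\log n=o(n^{-1/2})$.

### 2.4 Convergence of principal components

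Let $(\bar\lambda_k,\bar\psi_k)$ be the eigenpairs of $\bar G$, with scores $\bar\xi_{ik}=\bar\lambda_k^{-1/2}\int(x_i-\bar m)\bar\psi_k$. Define $\hat\lambda_k,\hat\psi_k,\hat\xi_{ik}$ in the same way from the $\hat x_i$.

**Corollary 1.** *Under the conditions of Theorem 2, suppose the law of $x_i$ is fixed and its $k$th covariance eigenvalue is simple and positive. With matching signs,*
$$|\hat\lambda_k-\bar\lambda_k|+\|\hat\psi_k-\bar\psi_k\|_\infty+\max_{i\le n}|\hat\xi_{ik}-\bar\xi_{ik}|=O_p(n^{-A}).$$

The index $k$ may exceed the number of knots.

## 3 Implementation

### 3.1 Knots selection

Zheng, Meng and Zhou (2025) select the number of knots by AIC and leave its justification open. In our model, the number of rejected nodes gives a different rule that can be justified.

For $J=1,2,\dots$, request one more knot from every node and run the estimator. Stop at the first value $\hat J$ for which at most $n^{1/3}$ nodes are rejected. The rule does not use $s$.

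**Corollary 2.** *Under Assumption 1 with $\varepsilon=0$ and $d\ge n$, we have $\mathbb P(\hat J\le s+1)\to1$. The selected estimator satisfies $\|\hat G-\bar G\|_\infty=O_p(n^{-2/3})$.*

### 3.2 Computation

Step 1 needs one $M\times M$ Gram matrix, followed for each node by a rank-one correction and an eigenvector. The remaining steps use polynomial substitution, a greatest common divisor, univariate roots and $r$ power series coefficients. The conformal maps of a lens are elementary functions.

The total is $n(\log n)^{O(1)}$ operations in exact real arithmetic. Here elementary functions, and eigenvector and root computations of polylogarithmic size, are counted as primitives.

## 4 Conclusions and limitation

For an unknown analytic family with $s$ parameters, $s+1$ random knots per node are necessary and sufficient for asymptotic equivalence to the full sample covariance. The last of these knots changes the minimax error from at least $n^{-1/2}$ to nearly $n^{-1}$.

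The results are theoretical, and we report no simulations. The exponent $a$ is large, and the algebraic estimator requires high precision. The estimator in Theorem 4 is stable but uses exhaustive search, and we do not claim that its rate is optimal. Neither method addresses measurement error of fixed size. A procedure that is both fast and stable at the threshold remains to be found.

## A Appendix

### A.1 Additional notations and classical facts

Write $T_i=(t_{i1},\dots,t_{iJ})$. For trajectories and reconstructions bounded by two, expanding the products gives
$$\|\hat G-\bar G\|_\infty\le\frac8n\sum_{i=1}^n\|\hat x_i-x_i\|_\infty. \tag{2}$$
We use four classical facts.

**Chebyshev approximation** (Trefethen, 2013, Theorem 8.1, applied in each variable). Let $f$ be holomorphic and bounded by $H$ on the product of the $\tau$-neighborhoods of $N$ intervals, each equal to $[-1,1]$ or $[0,1]$. Its Chebyshev coefficient of multi-index $\alpha$ has modulus at most $2^NH(1+\tau/2)^{-|\alpha|_1}$. Truncation to degree less than $L$ in each variable therefore has uniform error at most $CHe^{-\tau L/3}$ on the real box. For $N=1$, the error is also at most $CHe^{-cL}$ on a fixed complex neighborhood of the interval.

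**Bloch's theorem** (Conway, 1978, Chapter XII). If $f$ is holomorphic near the closed disc with center $t$ and radius $u$, its image contains a disc of radius $u|f'(t)|/72$.

**Markov's polynomial inequality.** A polynomial $p$ of degree at most $L$ satisfies $\|p'\|_\infty\le2L^2\|p\|_\infty$ on any interval of length at least one.

**Entropy of Hölder balls** (van der Vaart and Wellner, 1996, Theorem 2.7.1). A $\beta$-Hölder ball on an $N$-dimensional box has uniform metric entropy at most $C\delta^{-N/\beta}$ at radius $\delta$.

### A.2 Proof of Proposition 1

**Lemma 1.** *Let $g$ be a nonzero univariate polynomial of degree less than $D$. If $|w|\le2$ and every complex root is at distance at least $u\in(0,1]$ from $w$, then $|g(w)|\ge(u/4)^D\|g\|_{\max}$.*

*Proof.* Write $g(y)=g_0\prod_j(y-\zeta_j)$. Then $\|g\|_{\max}\le|g_0|\prod_j(1+|\zeta_j|)$, and $1+|\zeta_j|\le3+|w-\zeta_j|\le4|w-\zeta_j|/u$. ∎

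The next lemma is the key step. Its constants do not depend on the coefficients of $q$ or on the distances between its branches.

**Lemma 2.** *Let $q(t,y)\ne0$ have degree less than $D$ in each variable. Let $p$ be a polynomial of degree at most $R$, and put $\Delta=D(R+1)$. There is a set $Z(q,p)\subset\mathbb C$ of at most $D+2D^2+\Delta$ points with the following property.*

*Suppose $\operatorname{dist}(t_0,Z(q,p))\ge\varrho>0$ and $q(t_0,y^*)=0$. Then $y^*$ is a simple root of $q^\circ(t_0,\cdot)$, the branch $b$ through it is holomorphic on $|t-t_0|<\varrho$, and*
$$|b(t)-p(t)|\le e\,|b(t_0)-p(t_0)|\qquad\text{for }|t-t_0|\le\frac{\varrho}{500\Delta}.$$

*Proof.* If $q$ does not involve $y$, take $Z$ to be its zero set, and the assertion is vacuous. Otherwise write
$$q(t,p(t)+u)=u^j\tilde q(t,u),\qquad \tilde q(\cdot,0)\not\equiv0.$$
Let $Z$ consist of the zeros of three nonzero polynomials in $t$: the leading coefficient of $q$ in $y$, the resultant $\operatorname{Res}_y(q^\circ,\partial_yq^\circ)$, and $\tilde q(\cdot,0)$. Their degrees are at most $D$, $2D^2$ and $\Delta$.

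On the disc $|t-t_0|<\varrho$, the polynomials $q(t,\cdot)$ and $q^\circ(t,\cdot)$ have the same roots. The latter has constant degree and simple roots. Since the disc is simply connected, these roots form holomorphic branches with disjoint graphs.

Put $u=b-p$. We may assume that $u$ is not constant. Then $\tilde q(t,u(t))\equiv0$. Since $\tilde q(\cdot,0)$ has no zero in the disc, neither does $u$.

Next, $u$ takes each value $v$ at no more than $\Delta$ points. Otherwise the polynomial $q(t,p(t)+v)$, of degree at most $\Delta$, would vanish identically. Then $p+v$ would be a branch meeting $b$, which forces $u\equiv v$.

A holomorphic logarithm of $u$ therefore exists, and its image contains no disc of radius greater than $\pi\Delta$. Indeed, such a disc contains $\Delta+1$ points congruent modulo $2\pi\sqrt{-1}$. Bloch's theorem on discs of radius $\varrho/2$ now gives
$$\left|\frac{u'(t)}{u(t)}\right|\le\frac{144\pi\Delta}{\varrho}<\frac{500\Delta}{\varrho}\qquad\text{for }|t-t_0|<\varrho/2.$$
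Integrating from $t_0$ to $t$ proves the lemma. ∎

*Proof of Proposition 1.* Fix $i$, and put $f=F_{\nu_i}(\theta_i,\cdot)$ and $\varrho=n^{-2}$. Choose a deterministic polynomial $p$ with $|p-f|\le\sigma$ on a fixed complex neighborhood of $[0,1]$. Its degree can be taken to be $R\le C\log(1/\sigma)\le CD$.

*The event $\Omega_i$.* If $q_l\ne0$, expand it in powers of $y$, and let $g_l(t)$ be a coefficient with $\|g_l\|_{\max}=\|q_l\|_{\max}$. Let $Z_l$ be the union of $Z(q_l,p)$ and the zeros of $g_l$. If $q_l=0$, let $Z_l$ be empty. Define
$$\Omega_i=\{\operatorname{dist}(t_{il},Z_l)\ge\varrho\text{ for all }l\le J\}.$$
The set $Z_l$ has at most $CD^2$ points. It depends only on the other nodes' messages and on the first $l-1$ pairs of node $i$. Given these, $t_{il}$ falls within $\varrho$ of any specified point with probability at most $C(\varrho+1/d)$. A union bound gives the stated probability.

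*Part (a).* Suppose that the node is accepted at stage $l$, and put $t_0=t_{il}$. Since $\varepsilon\le e^{-\mu D}\le\sigma$,
$$|b(t_0)-p(t_0)|\le|y^*-y_{il}|+|y_{il}-f(t_0)|+|f(t_0)-p(t_0)|\le3\sigma.$$
For large $n$, $\varrho/(500\Delta)\ge2n^{-3}$. Lemma 2 therefore gives $|b-f|\le10\sigma$ on $|t-t_0|\le2n^{-3}$.

Write $\varphi=\varphi_{t_0}$. Schwarz's lemma gives $|\varphi(w)-t_0|\le2|w|$. By Cauchy's estimate on $|w|=n^{-3}$, the $j$th Taylor coefficients of $b\circ\varphi$ and $f\circ\varphi$ differ by at most $10\sigma n^{3j}$. The coefficients of $f\circ\varphi$ have modulus at most one. Hence
$$\sup_{|w|\le\kappa}|S(w)-f(\varphi(w))|\le10r\,n^{-r}+\frac{\kappa^r}{1-\kappa}.$$
Taking real parts and clipping cannot increase the distance to $f$ on $[0,1]$. Since $\kappa^r\le n^{-A-1}$ and $\|x_i-f\|_\infty\le\sigma$, part (a) follows.

*Part (b).* Suppose that $\Omega_i$ holds and the node is rejected. Assume inductively that $Q^{(l-1)}\ne0$ and that Step 3 has not stopped before stage $l$. Lemma 1 applied to $g_l$ gives
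$$\|q_l(t_{il},\cdot)\|_{\max}\ge(\varrho/4)^D\|Q^{(l-1)}\|_{\max}>0.$$
This polynomial has no root within $\sigma$ of $y_{il}$, since Lemma 2 would then imply acceptance. A second use of Lemma 1 gives
$$\|Q^{(l)}\|_{\max}\ge|q_l(t_{il},y_{il})|\ge(\varrho\sigma/16)^D\|Q^{(l-1)}\|_{\max},$$
which continues the induction. Initially $\|Q_i\|_{\max}\ge M^{-1/2}\ge2^{-JD}$. For $n\ge32$ we obtain
$$|Q_i(z_i)|\ge(\varrho\sigma/32)^{JD}\ge n^{-7JDr}>n\eta,$$
because $\eta\le n^{-10JDr}$. This proves (b). ∎

### A.3 Proof of Theorem 1

Put $L=\mu D$, and define the message maps
$$\Psi_\nu(\theta,T)=\big(t_1,F_\nu(\theta,t_1),\dots,t_J,F_\nu(\theta,t_J)\big).$$
Let $\Pi_\nu Q$ be the Chebyshev truncation of $Q\circ\Psi_\nu$ to degree less than $L$ in each of its $s+J$ variables.

**Lemma 3.** *For every $Q\in\mathcal Q$ with $\|Q\|_2=1$ and every $i$,*
$$|Q(z_i)-\Pi_{\nu_i}Q(\theta_i,T_i)|\le\eta. \tag{3}$$
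*If $J\ge s+1$, some $Q^*\in\mathcal Q$ with $\|Q^*\|_2=1$ satisfies $|Q^*(z_i)|\le\eta$ for all $i$.*

*Proof.* On the complex neighborhood, $|t_l|\le2$ and $|F_\nu|\le1$, so $|Q\circ\Psi_\nu|\le\sqrt M\,2^{JD}\le4^{JD}$. The truncation error is thus at most $C4^{JD}e^{-\tau\mu D/3}$.

Replacing $\Psi_{\nu_i}(\theta_i,T_i)$ by $z_i$ changes the value of $Q$ by at most $JD4^{JD}\varepsilon$. Since $\mu\to\infty$, the sum of these two errors is at most $\eta$ for large $n$. This proves (3).

The map $Q\mapsto(\Pi_1Q,\dots,\Pi_KQ)$ is linear. If $J\ge s+1$, its target has dimension
$$KL^{s+J}\le K\mu^{2J-1}D^{2J-1}<D^{2J}=\dim\mathcal Q.$$
Take $Q^*$ to be a unit vector in its kernel. ∎

*Proof of Theorem 1.* By Lemma 3 and the definition of $Q_i$,
$$\sum_{i'\ne i}Q_i(z_{i'})^2\le(n-1)\eta^2. \tag{4}$$
Identify polynomials with their coefficient vectors, and write $Q(z_i)=Q^\top v_i$. Put
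$$H=\sum_{i=1}^nv_iv_i^\top+\eta^2I,\qquad \ell_i=v_i^\top H^{-1}v_i.$$
Since $\sum_i\ell_i\le M$, at most $2M$ nodes have $\ell_i>1/2$. For every other node, Cauchy–Schwarz and (4) give
$$Q_i(z_i)^2\le\ell_i\,Q_i^\top HQ_i\le\tfrac12\{Q_i(z_i)^2+n\eta^2\},$$
so $|Q_i(z_i)|\le\sqrt n\,\eta$. By Proposition 1, such a node is accepted and has error at most $n^{-A}$ on $\Omega_i$.

The expected number of nodes that are rejected or inaccurate is therefore at most
$$2M+CnD^2(n^{-2}+d^{-1}). \tag{5}$$
This proves the first assertion. Each reconstruction has error at most three, so (2) proves the second. ∎

### A.4 Proof of Theorem 2

Partition $[-1,1]^s\times[0,1]^J$ into cubes of side $\{4(s+J)L^2\}^{-1}$. Their number is polylogarithmic in $n$. By Assumption 2 and $d\ge n^2$, each combination of a label and a cube has probability at least $c(\log n)^{-C}$. With probability tending to one, every cube thus contains at least two points $(\theta_i,T_i)$ of each label. Work on this event.

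Fix $i$ and $\nu$. By (3) and (4), $|\Pi_\nu Q_i|\le(\sqrt n+1)\eta$ at the points of all other nodes with label $\nu$. Every cube contains such a point. Markov's polynomial inequality in each variable gives
$$\|\Pi_\nu Q_i\|_\infty\le(\sqrt n+1)\eta+\tfrac12\|\Pi_\nu Q_i\|_\infty.$$
Using (3) again, $|Q_i(z_i)|\le(2\sqrt n+3)\eta\le n\eta$ for every $i$.

Proposition 1, applied conditionally on the triples $(x_i,\nu_i,\theta_i)$, gives $\mathbb P(\bigcup_i\Omega_i^c)\le CD^2/n\to0$. So with probability tending to one, all nodes are accepted and accurate. Inequality (2) completes the proof. ∎

### A.5 Proof of Theorem 3

*Part (a).* Extra knots can be ignored, so it suffices to treat $J=s$. For a small constant $c_*>0$ and $0\le\delta\le1$, the family
$$F_\delta(\theta,t)=c_*\Big(\sum_{l=1}^s\theta_lt^{l-1}+\delta\theta_1t^s\Big)$$
satisfies Assumption 1. Draw the $\theta_i$ independently from the density $\prod_l\cos^2(\pi\theta_l/2)$ on $[-1,1]^s$.

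For a tuple $T$, define $w(T)\in\mathbb R^s$ by
$$t^s-\prod_{l=1}^s(t-t_l)=\sum_{l=1}^sw_l(T)t^{l-1}.$$
The vector $w(T)$ is bounded, and $|\mathbb Ew_1(T)|=(\mathbb Et_1)^s\ge2^{-s}$. Put $\theta_i'=\theta_i+\delta\theta_{i1}w(T_i)$. The reported values equal $F_0(\theta_i',t_{il})$, so we may give the estimator the pairs $(T_i,\theta_i')$. Let $P_\delta$ denote their joint law.

The square root of the density of $\theta_i$, extended by zero, is Lipschitz with compact support. Given $T_i$, the vector $\theta_i'$ is the image of $\theta_i$ under a linear map $I+O(\delta)$. The squared Hellinger distance from the case $\delta=0$ is therefore at most $C\delta^2$ per node. Taking $\delta=c_1n^{-1/2}$ with $c_1$ small gives $\operatorname{TV}(P_0,P_\delta)\le1/4$.

Let $V$ be the sample variance of the numbers $c_*\theta_{i1}'$. Under $F_0$, $V=\bar G(0,0)$. Under $F_\delta$, we have $x_i(0)=c_*\theta_{i1}$, and the law of large numbers gives
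$$\frac{V-\bar G(0,0)}{\delta}=2c_*^2\,\mathbb E\theta_{11}^2\,\mathbb Ew_1(T)+o_p(1).$$
Hence $|V-\bar G(0,0)|\ge2c_2\delta$ with probability tending to one, for some $c_2>0$.

Let $E=\{|\tilde G(0,0)-V|<c_2\delta\}$. Under $F_0$ the error is at least $c_2\delta$ on $E^c$. Under $F_\delta$ the same holds on $E$, apart from an event of probability $o(1)$. Since $P_0(E^c)+P_\delta(E)\ge3/4$, one of the two error probabilities exceeds $1/3$ for large $n$. Some deterministic choice of the $\theta_i$ has an error probability at least as large.

*Part (b).* Let $g$ be a polynomial of degree $J$ with independent coefficients uniform on $[c_*,2c_*]$, where $c_*$ is small. Take $F(\theta,t)=\theta_1g(t)$, $x_1=g$, and $x_i=0$ for $i>1$. Then $\bar G(0,0)=(n-1)n^{-2}g(0)^2$.

Put $\tilde g(t)=g(t)+\zeta\prod_l(t-t_{1l})$. For a small constant $\zeta>0$, the laws of $(T_1,g)$ and $(T_1,\tilde g)$ are within $2^{-J-1}$ in total variation. The two polynomials produce identical messages.

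With probability at least $2^{-J}$, all knots of node 1 are at least $1/2$. On that event $|g(0)^2-\tilde g(0)^2|\ge c$, so any estimator errs by at least $c'/n$ for one of the two polynomials. The two error probabilities sum to at least $2^{-J}$ and differ by at most $2^{-J-1}$. The error probability under $g$ is therefore at least $2^{-J-2}$.

*Part (c).* Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|L_j\|_\infty=\sqrt{2j+1}$. The statistic
$$\frac1n\sum_iy_{i1}y_{i2}L_j(t_{i1})L_k(t_{i2})$$
is unbiased for the $(j,k)$ coefficient of $n^{-1}\sum_ix_i(t)x_i(t')$, with variance at most $1/n$.

Retain the indices $j,k<N=\lceil C\log n\rceil$. Analyticity makes the uniform truncation error $O(1/n)$, and the expected uniform stochastic error is at most $2N^3n^{-1/2}$. Estimate $\bar m$ in the same way from one knot, clip the estimate to $[-1,1]$, and subtract its tensor square. ∎

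### A.6 Proof of Theorem 4

By the entropy bound and the choice of $\delta$,
$$\log|\mathcal N|\le C\delta^{-(s+1)/\beta}\le Cn\delta^\gamma.$$
Fix $F'\in\mathcal N$ and a node $i$. Say that $\theta'$ *fits* at a tuple if $|F'(\theta',t)-x_i(t)|\le2\delta$ at each of its points. Let $E_i$ be the event that some $\theta'$ fits at $T_i$, and put $\pi_i=\mathbb P(E_i^c)$. Let $e_i\in[0,3]$ be the supremum of $\|F'(\theta',\cdot)-x_i\|_\infty$ over all such $\theta'$, with $e_i=0$ off $E_i$. We claim that
$$\mathbb Ee_i\le C_1(\pi_i+\delta^\gamma\log n). \tag{6}$$

This is immediate if $B\pi_i\ge1$. Otherwise, condition (i) and Fubini's theorem provide an $s$-tuple $T^0$ with two properties. First, $\inf_\theta\omega_{F'}(\theta,T^0)\ge1/B$. Second, the set
$$W=\{t:\text{no parameter fits at }(T^0,t)\}$$
has measure at most $B\pi_i<1$.

Choose $\theta^*$ that fits at $T^0$. Every other parameter fitting there is within $4B\delta$ of $\theta^*$. Hence $|x_i(t)-F'(\theta^*,t)|\le C\delta$ for $t\notin W$. The function $F(\theta_i,\cdot)-F'(\theta^*,\cdot)$ is $2B$-Lipschitz, and $W$ contains no interval longer than $B\pi_i$. It follows that
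$$\|x_i-F'(\theta^*,\cdot)\|_\infty\le C(\delta+\pi_i).$$

The objects $W$ and $\theta^*$ are deterministic. With probability at least $1-(s+1)B\pi_i$, no knot of $T_i$ lies in $W$. In that case every fitting $\theta'$ satisfies
$$|\theta'-\theta^*|\le C\min\{1,\delta/\omega_{F'}(\theta^*,T_i)\}.$$
By condition (ii), the expectation of this minimum is at most
$$\delta+\int_\delta^1B(\delta/u)^\gamma\,du\le C\delta^\gamma\log n.$$
The Lipschitz property of $F'$ now gives (6).

Choose $c=\min\{1/3,1/(2C_1)\}$. Since $\exp(u)\le1+2u$ on $[0,1]$,
$$\mathbb E\{1_{E_i}\exp(ce_i)\}\le1-\pi_i+2c\,\mathbb Ee_i\le1+\delta^\gamma\log n.$$
For fixed $F'$ these variables are independent across nodes. For the selected map $\check F$, every $E_i$ occurs. Summing over $F'\in\mathcal N$ therefore gives
$$\mathbb E\exp\Big\{c\sum_i\|\check F(\check\theta_i,\cdot)-x_i\|_\infty\Big\}\le|\mathcal N|\exp(n\delta^\gamma\log n).$$
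Jensen's inequality and (2) complete the proof. ∎

### A.7 Proof of Corollary 1

By the law of large numbers in $L^2([0,1]^2)$, the eigenvalue $\bar\lambda_k$ and its distance from the other eigenvalues of $\bar G$ are bounded below with probability tending to one. Theorem 2 and the Weyl and Davis–Kahan inequalities give
$$|\hat\lambda_k-\bar\lambda_k|+\|\hat\psi_k-\bar\psi_k\|_{L^2}=O_p(n^{-A}).$$
The eigenequations yield
$$\|\hat\lambda_k\hat\psi_k-\bar\lambda_k\bar\psi_k\|_\infty\le\|\hat G-\bar G\|_\infty+\|\bar G\|_\infty\|\hat\psi_k-\bar\psi_k\|_{L^2}$$
and $\|\bar\psi_k\|_\infty\le\|\bar G\|_\infty/\bar\lambda_k$. These give the uniform bound for the eigenfunction. The bound for the scores follows from their definition, the boundedness of the trajectories and Theorem 2. ∎

### A.8 Proof of Corollary 2

At $J=s+1$, the expected number of rejected nodes is polylogarithmic by (5). Hence $\mathbb P(\hat J\le s+1)\to1$.

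For each $J\le s+1$, Proposition 1(a) shows that the expected number of accepted nodes with error above $n^{-A}$ is also polylogarithmic. With probability tending to one, this number is at most $n^{1/3}$ for all these values of $J$ at once. At the selected value, all but $2n^{1/3}$ nodes then have error at most $n^{-A}$. Inequality (2) gives the result. ∎
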